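# Exact risk of the Horseshoe in high-dimensional Tobit regression: a phase transition at temperature one

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional posteriors raise the likelihood to a power $\alpha<1$ and are often treated as interchangeable with the standard posterior. We show that for the Horseshoe prior with its default half-Cauchy global scale they are not. We consider Tobit regression with $n$ observations, $p$ correlated covariates and $s$ signals above the detection threshold, and find the exact asymptotic risk at every temperature. For each fixed $\alpha<1$, the posterior mean attains the Cramér–Rao bound $s/n$ of the true submodel. The whole posterior contracts at squared rate $s/n$, with no logarithmic factor. At $\alpha=1$ the risk of the mean is $(2s+1)/n$, and the exact squared contraction rate is $s\log(p/s)/n$. An explicit formula describes the transition, which occurs when $1-\alpha$ is of order $1/\log(p/s)$. The sample size need only be linear in $s$, up to logarithms. For $\alpha<1$ we also prove a nonasymptotic oracle inequality that allows weak signals.

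## 1. Introduction

A response that is recorded only above a known limit is usually analysed with the model of Tobin (1958). Bayesian computation for this model goes back to Chib (1992). For many covariates, Jacobson and Zou (2024) penalize the Tobit likelihood. Mai (2025) instead combines the Horseshoe prior of Carvalho et al. (2010) with a fractional posterior. That paper bounds a Rényi divergence by a multiple of $s\log(p/s)/n$, recommends $\alpha=0.99$, and leaves the case $\alpha=1$ open.

Tempering is attractive because it gives rates from a prior mass condition alone (Bhattacharya et al., 2019; Alquier and Ridgway, 2020). It is expected to change little else. For spike-and-slab priors in generalized linear models this is a theorem: with separated signals, $\alpha$ only rescales the limiting covariance (Li and Lu, 2026).

The Horseshoe behaves differently. The table gives $n$ times the expected squared error in the Fisher norm, to first order, when the signals are separated from zero.

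| | Posterior mean | Posterior draw |
|---|---|---|
| Known-support benchmark | $s$ | $s+s/\alpha$ |
| Horseshoe, fixed $\alpha<1$ | $s$ | $s+s/\alpha+\dfrac{s+1}{\alpha(1-\alpha)}$ |
| Horseshoe, $\alpha=1$ | $2s+1$ | $2(s+1)\log\dfrac{p}{s+1}$ |

Thus tempering halves the risk of the estimator and makes the posterior more concentrated by an unbounded factor.

The closest earlier work is Wakayama (2026), on the untempered posterior in linear regression with orthogonal design. It shows that the half-Cauchy hyperprior leaves an excess risk of order $s$, and that changing the hyperprior removes it. In the normal means model, van der Pas et al. (2017) compute the expected score of the global scale and prove adaptive upper bounds. In the same model, Han (2026) computes the risk at zero coordinates for a deterministic scale. Combining these two calculations formally gives the leading constant we find at $\alpha=1$.

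Oracle limit theorems in linear regression are known for model selection priors (Castillo et al., 2015) and for shrinkage priors with a very small deterministic scale (Song and Liang, 2023). They rest on consistent selection, which we do not use. To our knowledge, the efficiency of the tempered Horseshoe, the exact risk under the default hyperprior, and the transition between them are new.

Our main tool is an identity that links the spread of the posterior to the risk of its mean. It combines the scale structure of the prior with an approximate form of the lemma of Stein (1981). We also borrow localization of the prior (Catoni, 2007), Lindeberg replacement for free energies (Carmona and Hu, 2006; Chatterjee, 2006), leave-one-out and truncated first-moment arguments (Talagrand, 2011), and decoupling (Vershynin, 2018, Section 6.1).

Section 2 gives the model and results. Section 3 compares them with published simulations, and Section 4 concludes. Proofs are in Appendix A.

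## 2. Bayesian sparse Tobit regression

### 2.1 Sparse Tobit model

We observe $n$ independent copies of $(y,X)$, where
$$y=\max\{y^*,0\},\qquad y^*=X^\top\beta_0+\epsilon,$$
$X\in\mathbb R^p$, and $\epsilon\sim N(0,1)$ is independent of $X$. The log-likelihood of one observation with linear predictor $t$ is
$$l(y,t)=\mathbf 1_{\{y>0\}}\log\phi(y-t)+\mathbf 1_{\{y=0\}}\log\Phi(-t).$$
The score and the Fisher information at $\beta_0$ are
$$W=\sum_{i=1}^n\partial_tl(y_i,X_i^\top\beta_0)X_i,\qquad \mathcal I=\mathbb E[\iota(X^\top\beta_0)XX^\top],$$
where $\iota(t)=\Phi(t)-t\phi(t)+\phi(t)^2/\Phi(-t)$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_M^2=v^\top Mv$.

### 2.2 Method

Under the Horseshoe prior $\pi_{HS}$, the $\beta_j$ are conditionally independent $N(0,\lambda_j^2\tau^2)$ variables, and $\lambda_1,\dots,\lambda_p,\tau$ are independent standard half-Cauchy variables. For $0<\alpha\le1$, put
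$$\pi_{n,\alpha}(d\beta)\propto\exp\Big\{\alpha\sum_{i=1}^n l(y_i,X_i^\top\beta)\Big\}\pi_{HS}(d\beta),\qquad \hat\beta_\alpha=\int\beta\,\pi_{n,\alpha}(d\beta).$$

We cap losses at one and assign loss one when the mean does not exist. Some such convention is necessary. With positive probability all responses are censored, and the posterior then has no mean if the design has full row rank.

### 2.3 Theoretical results

Fix $K\ge1$.

**Assumption 1.** For all unit vectors $v$ and all $t>0$, $\mathbb E\exp\{(X^\top v)^2/K^2\}\le2$ and $\mathbb P(|X^\top v|\le t)\le Kt$.

**Assumption 2.** $\|\beta_0\|_\infty\le K$ and $\mathbb P(y>0)\ge1/K$.

These cover every centred Gaussian design whose covariance has eigenvalues bounded away from zero and infinity. We do not use Assumption 3 of Mai (2025). That condition bounds the log-likelihood ratio pointwise by a multiple of $\|\beta-\beta_0\|^2$, which would force the score to vanish.

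For $S\subset\{1,\dots,p\}$, define
$$s=|S|,\qquad k=s+1,\qquad L=\log(p/k),\qquad \frac1{r^2}=\frac{\alpha(1-\alpha)}2+\frac1{2L}.$$
For $\alpha$ bounded away from zero, $r^2\asymp\min\{(1-\alpha)^{-1},L\}$.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and let Assumptions 1 and 2 hold. There are $c,C>0$, depending only on $\alpha$ and $K$, with the following property. Let $S$ be any set, put $d=k+n\|\beta_{0,S^c}\|^2$, and suppose that*
$$\min_{j\in S}n\beta_{0j}^2\ge CL,\qquad k\log(np)+d\le c\min(n,p).\tag{1}$$
*Then, for all $t\ge0$,*
$$\mathbb E\Big[1\wedge\int\|\beta-\beta_0\|^2d\pi_{n,\alpha}\Big]\le\frac{Cd}n,\qquad \mathbb E\,\pi_{n,\alpha}\big(n\|\beta-\beta_0\|^2>Cd+t\big)\le Ce^{-c\min(t,n)}.$$

Each large coefficient costs order $1/n$, and each small one costs its square. In the worst case we recover the minimax rate of sparse linear regression (Bellec et al., 2018).

**Corollary 1.** *In the setting of Theorem 1, let $s^*=\|\beta_0\|_0\ge1$. If $s^*\log(np)/\min(n,p)$ is small enough, both conclusions hold with $s^*\log(p/s^*)$ in place of $d$, with no lower bound on the signals.*

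For the main result, $S$ is the support of $\beta_0$. All quantities except $K$ and $\alpha_0$ may depend on $n$.

**Assumption 3.** $\alpha\in[\alpha_0,1]$ for a fixed $\alpha_0>0$, and
$$k\log(np)=o(\min(n,p)),\qquad kr^7=o(n),\qquad \min_{j\in S}n\beta_{0j}^2/L\to\infty.$$

The middle condition is redundant for fixed $\alpha<1$, and reads $kL^{7/2}=o(n)$ at $\alpha=1$. The signal threshold $\sqrt{L/n}$ is the order needed for oracle risk even in the sequence model (Ndaoud, 2019).

Our benchmark $\tilde\beta$ is the linear expansion of the maximum likelihood estimator on the true support:
$$\tilde\beta_S=\beta_{0,S}+(n\mathcal I_{SS})^{-1}W_S,\qquad \tilde\beta_{S^c}=0.$$
It satisfies $\mathbb E\|\tilde\beta-\beta_0\|_{\mathcal I}^2=s/n$. Finally, let
$$\gamma=\alpha(1-\alpha)L,\qquad B(\gamma)=\int_0^1e^{-\gamma v^2}dv,\qquad A(\gamma)=e^{-\gamma}+2\gamma B(\gamma).$$

**Theorem 2.** *Under Assumptions 1–3,*
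$$n\,\mathbb E\big[1\wedge\|\hat\beta_\alpha-\beta_0\|_{\mathcal I}^2\big]=s+k\,\frac{e^{-\gamma}}{A(\gamma)}+o(k),\tag{2}$$
$$n\,\mathbb E\big[1\wedge\|\hat\beta_\alpha-\tilde\beta\|_{\mathcal I}^2\big]=k\,\frac{e^{-\gamma}}{A(\gamma)}+o(k),\tag{3}$$
$$n\,\mathbb E\Big[1\wedge\int\|\beta-\beta_0\|_{\mathcal I}^2\,d\pi_{n,\alpha}\Big]=s+\frac s\alpha+2kL\,\frac{B(\gamma)}{A(\gamma)}+o(kr^2).\tag{4}$$
*Moreover, $kr^2/n$ is the exact squared contraction rate: for every $M_n\to\infty$,*
$$\mathbb E\,\pi_{n,\alpha}\big(kr^2/M_n\le n\|\beta-\beta_0\|^2\le M_nkr^2\big)\to1.\tag{5}$$

We have $A(0)=B(0)=1$, $A'=B$, and $B(\gamma)/A(\gamma)\sim1/(2\gamma)$ as $\gamma\to\infty$. This gives the table in the Introduction. More particularly:

- By (3), $\hat\beta_\alpha$ is equivalent to the oracle if and only if $(1-\alpha)L\to\infty$. In that case, for fixed $s$, the central limit theorem gives $(n\mathcal I_{SS})^{1/2}(\hat\beta_\alpha-\beta_0)_S\Rightarrow N(0,\mathrm{Id})$, and $\sqrt n\|\hat\beta_{\alpha,S^c}\|\to0$ in probability.
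- By (5), the standard posterior pays the factor $L$ even when all signals have constant size.
- The choice $\alpha=0.99$ behaves like $\alpha=1$ as long as $L$ is small compared with $100$.

**Remark 1.** The formulas have the following informal explanation. The signals contribute a factor $\tau^s$ to the marginal likelihood, which pushes $\tau$ upward. The zero coefficients push back, because the data reject their prior tail mass beyond about $r$ standard errors. At equilibrium, of order $k$ zero coefficients in each draw are of order $r$ standard errors. Tempering reduces $r$ from $\sqrt{2L}$ to a constant.

## 3. Numerical comparison

Table 4 of Mai (2025) uses $p=100$ and ten coefficients equal to $\pm1$. For independent standard normal covariates, $\mathcal I$ has eigenvalue about $0.512$ along $\beta_0$ and $0.6075$ in all orthogonal directions.

The oracle value of $n\mathbb E\|\hat\beta-\beta_0\|^2$ is therefore $9/0.6075+1/0.512\approx16.8$. For this design, the proof of Theorem 2 places the excess risk on the zero coefficients. At $\alpha=1$ it is $11/0.6075\approx18.1$.

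| Oracle | Theory, $\alpha=1$ | Theory, $\alpha=0.99$ | Reported, $n=200$ | $n=1000$ | $n=5000$ |
|---|---|---|---|---|---|
| 16.8 | 34.9 | 34.1 | 46 | 37 | 35 |

The comparison is only indicative. The published values are rounded, $p/s$ is moderate, and the sampler described there also estimates the noise variance.

## 4. Conclusion

For the default Horseshoe, the temperature determines both the efficiency of the estimator and the contraction rate. Any fixed $\alpha<1$ gives oracle behaviour for separated signals, without knowledge of $s$. The standard posterior doubles the risk and contracts more slowly.

We have assumed a known noise variance. We have not determined the exact constants for signals near the threshold, or the best power of $r$ in Assumption 3.

## Appendix A. Proofs

Unless stated otherwise, $c,C$ are positive constants depending only on $K$ and $\alpha_0$, with $\alpha_0=\alpha$ in Theorem 1. We regard $\pi_{HS}$ and $\Pi=\pi_{n,\alpha}$ as laws of $(\beta,\tau)$. Subvectors are padded with zeros where needed. Our hypotheses allow us to assume $L\ge1$, so that $1\le r\le T:=\sqrt{2L}$.

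**The likelihood.** Put $h=\beta-\beta_0$, $t_0=X^\top\beta_0$, and
$$\Delta(h)=l(y,t_0+X^\top h)-l(y,t_0),\qquad \ell(h)=\sum_{i=1}^n\Delta_i(h).$$
Let $\xi=\partial_tl(y,t_0)$ and $w=-\partial_t^2l(y,t_0)$. Given $X$, the variable $\xi=\mathbb E[\epsilon\mid y,X]$ is centred and 1-sub-Gaussian, and $\mathbb E[\xi^2\mid X]=\mathbb E[w\mid X]=\iota(t_0)\in[\Phi(t_0),1]$.

We have $\partial_t^2l=\operatorname{Var}_t(y^*\mid y)-1\in[-1,0]$. Also $|\partial_t^3l|\le C$, since this is the third central moment of a log-concave law with variance at most one. Hence
$$|\Delta-\xi X^\top h|\le\tfrac12(X^\top h)^2,\qquad |\Delta-\xi X^\top h+\tfrac w2(X^\top h)^2|\le C|X^\top h|^3.\tag{6}$$
For $\|h\|\le c$, both $\Delta(h)$ and $\xi X^\top h$ therefore have sub-exponential norm at most $C\|h\|$, and
$$\mathbb Ee^{-\alpha\Delta(h)}\le e^{C\|h\|^2},\qquad \mathbb Ee^{\xi X^\top h}\le e^{C\|h\|^2}.\tag{7}$$

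Since $\mathbb E\Phi(t_0)\ge1/K$, there is $C_0$ with $\mathbb P(t_0\ge-C_0)\ge1/(2K)$. Assumption 1 then gives
$$\mathbb P(t_0\ge-C_0,\ |X^\top v|\ge c)\ge c\qquad(\|v\|=1).\tag{8}$$
So the eigenvalues of $\mathcal I$ lie in $[c,C]$.

**The prior.** Given $\tau$, the $\beta_j$ are independent with density
$$g_\tau(t)=\frac2\pi\int_0^\infty\frac{\tau\,v\phi(v)}{t^2+\tau^2v^2}\,dv,$$
which is even and decreasing in $|t|$. With $\kappa=2\phi(0)/\pi$, as $|t|/\tau\to\infty$,
$$t^2g_\tau(t)/\tau\uparrow\kappa,\qquad \tau\partial_\tau\log g_\tau(t)\to1.\tag{9}$$
The last quantity always lies in $[-1,1]$. Define
$$\tau_r=\frac{kr}{p\sqrt n},\qquad \mathcal Z_r=\tau_r^k\prod_{j\in S}\frac1{\sqrt n\,\beta_{0j}^2},\qquad H_0=n\|h_S\|^2+\frac{n\|h\|^2}{r^2}+\min\Big(\frac{k\tau}{\tau_r},p\Big).$$
We write $\tau_1,\mathcal Z_1$ for the first two expressions with $r$ replaced by $1$.

### Proof of Theorem 1 and Corollary 1

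For fixed $\alpha<1$, $r$ is bounded, so $n\|h\|^2\le CH_0$. Lemma 2(c) and (d) give the tail bound. Integrating (c) and using (d) gives the risk bound.

For the corollary, order the coefficients by decreasing absolute value. Let $s$ be the largest $j\le s^*$ with $n\beta_{0(j)}^2\ge C\log\{p/(j+1)\}$, or zero if there is none. Let $S$ index the $s$ largest coefficients. Then
$$d\le s^*+1+C\sum_{j\le s^*}\log\{p/(j+1)\}\le C's^*\log(p/s^*),$$
and (1) holds. ∎

### Proof of Theorem 2

**Step 1: coordinates and cutoff.** Put $a_n=\alpha(1-\alpha)r^2/2$ and $b_n=r/T$. Then $a_n+b_n^2=1$ and $\gamma=a_n/b_n^2$. By passing to subsequences, assume $(a_n,b_n)\to(a,b)$. Define
$$\Lambda(t)=\int_0^\infty\big\{1-e^{-(a-t)u^2}\mathbf 1_{\{bu\le1\}}\big\}\frac{du}{u^2}.$$
This function is smooth and positive on $(-\infty,t_*]$ for some $t_*>0$.

With $(a_n,b_n)$ in place of $(a,b)$, we would have $-\Lambda'(0)=B(\gamma)/b_n$ and, integrating by parts, $\Lambda(0)=b_nA(\gamma)$. By continuity,
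$$-\frac{\Lambda'(0)}{\Lambda(0)}=\frac{2L\,B(\gamma)}{r^2A(\gamma)}+o(1).\tag{10}$$

Let $J=\mathcal I_{S^cS^c}-\mathcal I_{S^cS}\mathcal I_{SS}^{-1}\mathcal I_{SS^c}$, and let $R$ be $J$ rescaled to have unit diagonal. Both have eigenvalues in $[c,C]$. Introduce linear coordinates $(x,\theta)$ for $h$ by
$$x=\sqrt n\,\mathcal I_{SS}^{-1/2}(\mathcal Ih)_S,\qquad \theta_j=\sqrt{nJ_{jj}}\,h_j\quad(j\notin S),$$
and put $u=\theta/r$. Then
$$n\|h\|_{\mathcal I}^2=\|x\|^2+\|\theta\|_R^2,\qquad W^\top h=Y^\top x+Z^\top\theta,$$
where the second identity defines $(Y,Z)$. This vector has covariance $\operatorname{diag}(\mathrm{Id},R)$.

The vector $\tilde\beta-\beta_0$ has coordinates $(Y,0)$. The vector $h_{S^c}$ has coordinates $(z,\theta)$, where $z=x-(n\mathcal I_{SS})^{1/2}h_S$ depends only on $\theta$.

Given $\tau$, $u_j$ has prior density $g_{\rho_j}$ with $\rho_j=\tau\sqrt{nJ_{jj}}/r$. Define $\omega$ by $2\kappa\sum_j\rho_j=\omega\tau$. Then $\omega\asymp k/\tau_r$ and $\rho_j\asymp\omega\tau/p$. Put
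$$H=\|x\|^2/r^2+\|u\|_R^2+\omega\tau,\qquad m=Mk\log(er),\qquad \delta=Cr\sqrt{m/n}.$$
By Assumption 3, we can let $M\to\infty$ so slowly that
$$m=o(p),\qquad n\delta^3=o(k).$$
On $\{H\le4m\}$ we have $\|h\|\le\delta$, and $\tau$, $\max_j\rho_j$ and $\tau/\min_{j\in S}|\beta_{0j}|$ tend to zero uniformly.

Take a smooth nonincreasing $\chi$, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $\lambda\in[1,2]$, let $\chi_\lambda=\chi(H/(\lambda m))$. Write $\langle\cdot\rangle$ for expectation under the law proportional to $\chi_\lambda e^{\alpha\ell}\pi_{HS}$, and put
$$F(\lambda)=\mathbb E\log\int\chi_\lambda e^{\alpha\ell}d\pi_{HS},$$
$$F_*=\frac{\alpha s}2+\frac s2\log\frac{2\pi}\alpha-\frac12\log\det(n\mathcal I_{SS})+\sum_{j\in S}\log\frac\kappa{\beta_{0j}^2}+\log\frac{2\,s!}{\pi\{\omega\Lambda(0)\}^k}.$$

**Step 2: posterior moments.** All estimates in this step are uniform in $\lambda$. Lemmas 3(a) and 5(a) give
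$$F(\lambda)\ge F_*-o(k)\ge\log\mathcal Z_r-Ck.$$
Take $V$ and $\eta$ from Lemmas 1 and 2. Jensen's inequality and Lemma 2(a) give
$$\eta\,\mathbb E\langle n\|h_S\|^2\rangle\le\mathbb EV+\log\mathbb E\int\chi_\lambda e^{\alpha\ell-V+\eta H_0}d\pi_{HS}-F(\lambda)\le Ck.\tag{11}$$

Let $G$ be one of the functions in Lemma 5(b). Each is a deterministic function plus $W^\top f$, with $f$ deterministic and $\|f\|\le C\|h\|$. So Lemma 3(a) applies, and Jensen's inequality gives
$$\mathbb E\langle G-\varepsilon n\|h_S\|^2\rangle\le F_*-F(\lambda)+\mathcal B(G)+C\varepsilon k+o(k).$$
Use (11) and let $\varepsilon\to0$. Taking first $G=0$, and then a general $G$, we obtain
$$F(\lambda)=F_*+o(k),\qquad \mathbb E\langle G\rangle\le\mathcal B(G)+o(k).\tag{12}$$

Now let the parameters $t,t'$ of Lemma 5(b) tend to zero from both sides, one at a time. Case (i), and case (iii) with $(c_0,c_1)=(0,1)$, give
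$$\mathbb E\langle\|x\|^2\rangle=s+\frac s\alpha+o(k),\quad \mathbb E\langle Y^\top x\rangle=s+o(k),\quad \mathbb E\langle\|u\|_R^2\rangle=-k\frac{\Lambda'(0)}{\Lambda(0)}+o(k).\tag{13}$$
By (11) and (13), $\mathbb E\langle\|z\|^2\rangle\le Ck$. Case (ii) therefore gives
$$\mathbb E\langle z^\top(Y-x)\rangle=o(k).\tag{14}$$

**Step 3: the scale identity.** Put
$$\mathcal D(\lambda)=\mathbb E\,\frac{\int\frac H{\lambda m}\big|\chi'\big(\frac H{\lambda m}\big)\big|e^{\alpha\ell}d\pi_{HS}}{\int\chi_\lambda e^{\alpha\ell}d\pi_{HS}}.$$
By Tonelli's theorem and (12), $\int_1^2\mathcal D(\lambda)\,d\lambda/\lambda=F(2)-F(1)=o(k)$. Fix $\lambda=\lambda_n$ with $\mathcal D(\lambda)=o(k)$.

The prior law of $\beta_{S^c}/\tau$ does not depend on $\tau$. Hold this vector and $\beta_S$ fixed. The function
$$\tau\mapsto\frac\tau{1+\tau^2}\,\chi_\lambda\,e^{\alpha\ell}\prod_{j\in S}g_\tau(\beta_j)$$
vanishes at zero and at infinity, so its derivative integrates to zero. Along this path $|\tau\partial_\tau H|\le CH$. Integrating over the other variables yields
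$$\mathbb E\Big\langle\frac{1-\tau^2}{1+\tau^2}+\alpha h_{S^c}^\top\nabla\ell+\sum_{j\in S}\tau\partial_\tau\log g_\tau(\beta_j)\Big\rangle=O(\mathcal D(\lambda)).$$

By (9), each summand with $|h_j|\le|\beta_{0j}|/2$ equals $1+o(1)$. The others are bounded, and there are at most $4\|h_S\|^2/\min_{j\in S}\beta_{0j}^2$ of them. By (11), this number has expectation $o(k)$. Hence
$$\alpha\,\mathbb E\langle h_{S^c}^\top\nabla\ell\rangle=-k+o(k).$$

On the other hand, Lemma 3(c) gives
$$\mathbb E\langle h_{S^c}^\top\nabla\ell\rangle=\mathbb E\big\langle z^\top(Y-x)+Z^\top\theta-\|\theta\|_R^2\big\rangle+o(k).$$
Use (14), and apply Lemma 3(b) to the $f$ with coordinates $(0,\theta)$. This gives the key identity
$$\alpha(1-\alpha)\,\mathbb E\langle\|\theta\|_R^2\rangle+\alpha^2\,\mathbb E\|\langle\theta\rangle\|_R^2=k+o(k).\tag{15}$$

By (10) and (13), the first term is $2k\gamma B(\gamma)/A(\gamma)+o(k)$. Since $A\ge1$ and $(1-\alpha)e^{-\gamma}\le C/L$, it follows that
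$$\mathbb E\|\langle\theta\rangle\|_R^2=ke^{-\gamma}/A(\gamma)+o(k).\tag{16}$$
Next apply Lemma 3(b) to the $f$ with coordinates $(x,0)$. Together with (13) and $\mathbb E\|Y\|^2=s$, it gives
$$\mathbb E\|\langle x\rangle\|^2=s+o(k),\qquad \mathbb E\|\langle x\rangle-Y\|^2=o(k).\tag{17}$$

Equations (10), (13), (16) and (17) prove (2)–(4) with $\langle\cdot\rangle$ in place of $\Pi$. The caps change nothing at this order, by (17) and because $\|h\|\le\delta\to0$.

**Step 4: removing the cutoff.** Since $m=o(p)$, $H>m$ implies $H_0>cm$. Also $n\|h\|^2\le r^2H_0$. With $\Omega$ from Lemma 2(d), parts (c) and (d) of that lemma give $\mathbb E\Pi(H>m)\to0$ and
$$n\,\mathbb E\Big[\mathbf 1_\Omega\int_{H>m}(\delta^2+\|h\|^2)\,d\Pi\Big]\le Cr^2me^{-cm}+Cne^{-cn}=o(1).$$
For integrable $f$ we have $\int f\,d\Pi-\langle f\rangle=\int(1-\chi_\lambda)(f-\langle f\rangle)\,d\Pi$. Apply this to $f=h$, using Cauchy–Schwarz, and to $f=\|h\|_{\mathcal I}^2$. As $n\mathbb P(\Omega^c)\to0$, we obtain (2)–(4).

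The upper bound in (5) follows from (13) and Markov's inequality. For the lower bound, use (12) in case (iii) with
$$t=-1/\varepsilon,\qquad c_0=1,\qquad c_1=\{\Lambda(t)/\Lambda(0)\}^k.$$
Then $\mathcal B(G)=\log2$ and $G\ge0$. Since $\Lambda(t)\ge\sqrt{\pi/\varepsilon}$, we have $G\ge k\{\frac12\log(1/\varepsilon)-C\}$ on $\{\|u\|_R^2\le\varepsilon k\}$. For small $\varepsilon$, the expected mass of this set is thus at most $C/\log(1/\varepsilon)+o(1)$. This proves (5). ∎

### A.1 Lemmas

Lemmas 1–3 use only Assumptions 1 and 2, and hold for all $\alpha\in[\alpha_0,1]$.

**Lemma 1.** *There are constants $c_*,C_*$ such that, for any $S$ with $L\ge1$, some statistic $V\ge0$ satisfies $\mathbb Ee^V\le e^{Ck}$ and*
$$\mathbb Ee^{\alpha\ell(h)-V}\le\begin{cases}e^{Ck-c\Psi(h)},&\|h\|\le c_*,\\ 2e^{-cn},&\|h\|>c_*,\end{cases}$$
*where $\Psi(h)=n\|h_S\|^2+\sum_{j\notin S}(nh_j^2/r^2)\mathbf 1_{\{nh_j^2>C_*r^2\}}$.*

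*Proof.* Write $\mathbb E_\beta$ for expectation under $\beta$. For $V\ge0$, Jensen's inequality gives $\mathbb Ee^{\alpha\ell-V}\le(\mathbb E_\beta e^{-V})^\alpha$. We construct $V$ from two statistics.

First, let $t_+=\max(t_0,0)$ and
$$Q=\mathbf 1_{\{t_0\ge-C_0\}}\big[e^{t_0-t_+-1/2}\mathbf 1_{\{y\le t_+\}}+\mathbf 1_{\{y>t_++1\}}\big]\in[0,1].$$
When $t_0\ge-C_0$, the conditional mean of $Q$ at linear predictor $t$ has derivative $\phi(t-t_+)e^{-t_+-1/2}(e^t-e^{t_0})$. Since $t_0-t_+\in[-C_0,0]$, this mean exceeds its value at $t_0$ by at least $c\min\{(t-t_0)^2,1\}$. By (8),
$$\mathbb E_\beta Q-\mathbb EQ\ge c\min(\|h\|^2,1).$$
For $V_1=n^{-1}\{\sum_i(Q_i-\mathbb EQ)\}_+^2$, Hoeffding's inequality gives
$$\mathbb Ee^{V_1}\le2,\qquad \mathbb E_\beta e^{-V_1}\le2e^{-cn\min(\|h\|^4,1)}.\tag{18}$$

Second, let
$$V_2=\max\big\{W^\top\mathcal I^{-1}v-C_1n\|v\|^2-L\|v_{S^c}\|_0:\ v\in n^{-1/2}\mathbb Z^p,\ \|v\|\le c_*\big\}\ge0.$$
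For small $c_*$ and large $C_1$, (7) gives
$$\mathbb Ee^{V_2}\le\sum_ve^{-n\|v\|^2-L\|v_{S^c}\|_0}\le C^s(1+Ce^{-L})^p\le e^{Ck}.$$

Let $\|h\|,\|v\|\le c_*$. By (6), $e^\Delta-1-\xi X^\top h$ has $L^2$ norm at most $C\|h\|^2$. Using $e^{-t}\le1-t+t^2e^{|t|}$ and $\mathbb Ee^\Delta=1$, we get
$$\mathbb Ee^{\Delta(h)-\xi X^\top\mathcal I^{-1}v}\le1-v^\top h+C\|v\|^2+\|h\|^4.$$
Hence, for some $C_2\ge1$ and every admissible $v$,
$$\log\mathbb E_\beta e^{-V_2}\le-nv^\top h+C_2n\|v\|^2+L\|v_{S^c}\|_0+n\|h\|^4.$$

Let $S'=S\cup\{j:nh_j^2>C_*L\}$, and obtain $v$ by rounding $h_{S'}/(2C_2)$ toward zero. The first two terms sum to at most $-n\|h_{S'}\|^2/(8C_2)+2C_2|S'|$. Also $|S'\setminus S|\le n\|h_{S'}\|^2/(C_*L)$. For large $C_*$, therefore,
$$\log\mathbb E_\beta e^{-V_2}\le Cs-cn\|h_{S'}\|^2+n\|h\|^4.\tag{19}$$

Take $V=(V_1+V_2)/2$. Then $\mathbb Ee^V\le e^{Ck}$ and $\mathbb E_\beta e^{-V}\le\min_i(\mathbb E_\beta e^{-V_i})^{1/2}$. The case $\|h\|>c_*$ follows from (18). For $\|h\|\le c_*$, a weighted geometric mean of (18) and (19) removes the quartic term and gives
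$$\mathbb Ee^{\alpha\ell-V}\le e^{Ck-cn\|h_{S'}\|^2}.$$

Finally, $\alpha e^t+1-\alpha-e^{\alpha t}\ge c(1-\alpha)\min(t^2,1)$, and $\mathbb E\min(\Delta^2,1)\ge c\|h\|^2$ for $\|h\|\le c_*$. So also
$$\mathbb Ee^{\alpha\ell-V}\le e^{-c(1-\alpha)n\|h\|^2}.$$
If $1-\alpha\ge1/L$, then $r^{-2}\le1-\alpha$. Otherwise $r^2\ge L$. In both cases $n\|h_{S'}\|^2+(1-\alpha)n\|h\|^2\ge\Psi(h)$. Take the geometric mean of the last two displays. ∎

**Lemma 2.** *Suppose (1) holds with suitable constants depending on $K$ and $\alpha_0$. There is a constant $\eta>0$ such that:*

- *(a) $\mathbb E\int_{\|h\|\le c_*}e^{\alpha\ell-V+\eta H_0}d\pi_{HS}\le e^{Cd}\mathcal Z_r$.*
- *(b) $\mathbb E\big[(\int e^{\alpha\ell}d\pi_{HS})^{-1}\big]\le e^{Cd}/\mathcal Z_1$.*
- *(c) $\mathbb E\Pi(H_0>t,\ \|h\|\le c_*)\le\exp(Cd+k\log r-ct)$ for $t\ge0$.*
- *(d) $\int_{\|h\|>c_*}\|h\|^2d\Pi\le Ce^{-cn}$ on an event $\Omega$ with $\mathbb P(\Omega^c)\le Ce^{-cn}$.*

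*Proof.* Note that $\mathcal Z_r=r^k\mathcal Z_1\ge\mathcal Z_1\ge e^{-Ck\log(np)}$.

(a) For $j\notin S$, put $v_j=\sqrt n\beta_j/r$ and $e_j=\sqrt n\beta_{0j}/r$, so that $\sum e_j^2\le d$. Apply Lemma 1 and the inequalities
$$(v-e)^2\le2v^2+2e^2,\qquad (v-e)^2\mathbf 1_{\{(v-e)^2>C_*\}}\ge\tfrac14v^2\mathbf 1_{\{v^2>4C_*\}}-e^2.$$
After extracting a factor $e^{Cd}$, the resulting bound factorizes over coordinates given $\tau$.

Each $v_j$ has density $g_\rho$ with $\rho=k\tau/(p\tau_r)$. By (9), the set $\{v^2>4C_*\}$ has mass at least $c\min(\rho,1)$. The second moment over its complement is at most $C\min(\rho,1)$. For all small $\eta$, therefore,
$$\int\exp\{2\eta v^2-cv^2\mathbf 1_{\{v^2>4C_*\}}\}g_\rho(v)\,dv\le1-c\min(\rho,1).$$
These $p-s$ factors, together with $e^{\eta p\min(\rho,1)}$, contribute at most $e^{-cp\min(\rho,1)}$.

For $j\in S$, the factor $\int e^{-cnt^2}g_\tau(\beta_{0j}+t)\,dt$ is at most one. Splitting at $|t|=|\beta_{0j}|/2$ and using (1), it is also at most
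$$\frac{C\tau}{\sqrt n\beta_{0j}^2}+e^{-cn\beta_{0j}^2/4}\le\frac{C(\tau+\tau_r)}{\sqrt n\beta_{0j}^2}.$$
Since $\int_0^\infty(\tau+\tau_r)^se^{-ck\tau/\tau_r}d\tau\le e^{Ck}\tau_r^k$, the range $\rho\le1$ contributes at most $e^{Ck}\mathcal Z_r$. The range $\rho>1$ contributes at most $e^{-cp}\le\mathcal Z_r$.

(b) Let $\mathcal G$ be the set where $\tau\in[\tau_1/2,\tau_1]$, $\|h_S\|_\infty\le n^{-1/2}$ and $n\|\beta_{S^c}\|^2\le Ck$. For such $\tau$, the event $\sqrt n\|\beta_{S^c}\|_\infty\le1$ has probability at least $(1-2\kappa k/p)^p\ge e^{-Ck}$. Conditionally on it, $n\|\beta_{S^c}\|^2$ has mean $O(k)$.

Markov's inequality and (9) now give $\pi_{HS}(\mathcal G)\ge e^{-Ck}\mathcal Z_1$. On $\mathcal G$, $n\|h\|^2\le Cd$. Conclude by (7) and Jensen's inequality in the form
$$\Big(\int_{\mathcal G}e^{\alpha\ell}d\pi_{HS}\Big)^{-1}\le\pi_{HS}(\mathcal G)^{-2}\int_{\mathcal G}e^{-\alpha\ell}d\pi_{HS}.$$

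(c) The posterior probability is at most $e^{-\eta t}$ times the product of $e^V$ and the random variables in (a) and (b). A probability is at most its cube root, so Hölder's inequality gives the claim.

(d) Since $\|\beta_0\|^2\le Cn$, we can choose $\bar y=C\sqrt n$ with $\mathbb P(0<y\le\bar y)\ge1/(2K)$. Let $\mathcal E$ be the event that at least $n/(4K)$ responses lie in $(0,\bar y]$. Then $\mathbb P(\mathcal E^c)\le e^{-cn}$.

Assumption 1 gives $\mathbb P_\beta(0<y\le\bar y)\le K(\bar y+1)/\|\beta\|$. For $\|\beta\|>C'\bar y$ with $C'$ large, it follows that
$$\|h\|^2\,\mathbb E[\mathbf 1_{\mathcal E}e^{\alpha\ell}]\le\|h\|^2\Big[2^n\Big\{\frac{K(\bar y+1)}{\|\beta\|}\Big\}^{n/(4K)}\Big]^\alpha\le Ce^{-n}.$$
For the remaining $\beta$ with $\|h\|>c_*$, use Lemma 1 and $\|h\|^2\le Cn$. Thus
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\|h\|>c_*}\|h\|^2e^{\alpha\ell-V}d\pi_{HS}\Big]\le Ce^{-cn}.$$
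Apply Markov's inequality to this variable, to $e^V$, and to the variable in (b). By (1), $Cd-\log\mathcal Z_1$ is at most an arbitrarily small multiple of $n$. ∎

By the *Gaussian model* we mean $W\sim N(0,n\mathcal I)$ and $\ell(h)=W^\top h-n\|h\|_{\mathcal I}^2/2$. Expectation in this model is denoted by $\mathbb E^\circ$.

**Lemma 3.** *Let $\mu$ be a nonzero finite measure on pairs $(h,\tau)$, and let $f(h,\tau)\in\mathbb R^p$. Suppose both are deterministic and $\|h\|,\|f\|\le\delta\le c$ on the support of $\mu$. Let $\langle\cdot\rangle$ refer to the law proportional to $e^{\alpha\ell}\mu$. Then, with errors $O(n\delta^3)$:*

- *(a) $\mathbb E\log\int e^{\alpha\ell+W^\top f}d\mu=\mathbb E^\circ\log\int e^{\alpha\ell+W^\top f}d\mu$.*
- *(b) $\mathbb E\langle W^\top f\rangle=\alpha n\,\mathbb E[\langle f^\top\mathcal Ih\rangle-\langle f\rangle^\top\mathcal I\langle h\rangle]$.*
- *(c) $\mathbb E\langle f^\top\nabla\ell\rangle=\mathbb E\langle f^\top(W-n\mathcal Ih)\rangle$.*

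*Proof.* Each exponent is a sum of $n$ independent random functions. Delete one, say $U$, and condition on the others. Let $\nu$ be the resulting probability measure, and let $\nu_t\propto e^{tU}\nu$ for $t\in[0,1]$.

At each point, $U$ has sub-exponential norm at most $C\delta$. By Jensen's inequality, $d\nu_t/d\nu\le e^{t(U-\nu U)}$, which has bounded norm in $L^2(\mathbb P\otimes\nu)$.

Say that a function $\varphi$ of $(h,\tau)$ and the deleted observation has *order $j$* if its $L^q(\mathbb P\otimes\nu)$ norm is at most $C_q\delta^j$ for every $q$. Cauchy–Schwarz then gives $\mathbb E\nu_t|\varphi|^q\le C_q'\delta^{jq}$. The derivatives in $t$ of $\nu_t\varphi$ and $\log\nu e^{tU}$ are joint cumulants. Taylor's theorem and Hölder's inequality therefore give
$$\mathbb E\log\nu e^U=\mathbb E\nu U+\tfrac12\mathbb E\operatorname{Var}_\nu U+O(\delta^3),$$
$$\mathbb E\nu_1\varphi=\mathbb E\nu\varphi+\mathbb E\operatorname{Cov}_\nu(\varphi,U)+O(\delta^{j+2}).$$
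Likewise $\mathbb E\|\nu_1-\nu\|_{TV}=O(\delta)$.

For (a), compare $U=\alpha\Delta+\xi X^\top f$ with $\Gamma^\top(\alpha h+f)-\alpha\|h\|_{\mathcal I}^2/2$, where $\Gamma\sim N(0,\mathcal I)$. By (6), their means at any point, and their product moments at any two points, differ by $O(\delta^3)$. Replace the $n$ terms one at a time.

For (b), take $U=\alpha\Delta$ and $\varphi=\xi X^\top f$, which is centred and has order one. Then
$$\mathbb E\nu_1\varphi=\alpha[\nu(f^\top\mathcal Ih)-(\nu f)^\top\mathcal I(\nu h)]+O(\delta^3).$$
For (c), take $\varphi=f^\top\nabla\Delta-\xi X^\top f$. It has order two and pointwise mean $-f^\top\mathcal Ih+O(\delta^3)$, so $\mathbb E\nu_1\varphi=-\nu(f^\top\mathcal Ih)+O(\delta^3)$.

In both cases, replacing $\nu$ by $\nu_1=\langle\cdot\rangle$ on the right costs $O(\delta^3)$ in expectation. Sum over the observations. ∎

**Lemma 4.** *Let $u_j$ be independent with densities $g_{\rho_j}$. Let $R$ have unit diagonal and eigenvalues in $[c,C]$. Fix $v>0$, $D\ge0$ and $a'>-D$, and put $u_j^>=u_j\mathbf 1_{\{|u_j|>v\}}$. As $\max_j\rho_j\to0$, uniformly in the dimension and in $R$,*
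$$\log\mathbb E\,e^{-a'\|u\|_R^2-D(u^>)^\top Ru+Dv\|u^>\|_1}\le-2\kappa\sum_j\rho_j\Big\{\int_0^\infty\frac{1-e^{-a't^2-Dt(t-v)_+}}{t^2}\,dt-o(1)\Big\}.$$

*Proof.* Fix a large $M_0>v$. Constants in this proof may depend on $a',D,v,M_0$. Split $u=u^\flat+u^\sharp$, where $u^\sharp$ keeps the coordinates with $|u_j|>M_0$. The terms involving only $u^\sharp$ are
$$-(a'+D)\|u^\sharp\|_R^2+Dv\|u^\sharp\|_1\le-c_1\|u^\sharp\|^2,$$
with $c_1>0$ independent of large $M_0$. Put $R_0=R-\mathrm{Id}$ and
$$\psi(t)=-\{a't^2+D|t|(|t|-v)_+\}\mathbf 1_{\{|t|\le M_0\}}-c_1t^2\mathbf 1_{\{|t|>M_0\}}.$$

The exponent is at most $\sum_j\psi(u_j)$ plus two terms of the form $e^\top R_0f$. Here $f$ is $u^\flat$ or $(u^\flat)^>$, and $e_j$ is a function of $u_j$ with $|e_j|\le C|u_j|$. By (9) and dominated convergence,
$$\mathbb Ee^{\psi(u_j)}=1-2\kappa\rho_j\Big\{\int_0^\infty(1-e^{\psi(t)})t^{-2}dt+o(1)\Big\}.$$
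As $M_0\to\infty$, this integral tends to the one in the statement.

Let $\mu$ be the product law obtained by tilting each $u_j$ by $e^\psi$. By Cauchy–Schwarz, it remains to show that $\log\mathbb E_\mu e^{2e^\top R_0f}\le o(\sum_j\rho_j)$ for each of the two terms.

Under $\mu$, $u_j$ has an even density bounded by $C\rho_jt^{-2}e^{-c_1t^2}$. So $f_j$ is symmetric, is bounded by $M_0$, and has variance $O(\rho_j)$. For all real $t$,
$$\log\mathbb E_\mu e^{tf_j}\le\min\{M_0|t|,\ C\rho_jt^2e^{M_0|t|}\}\le\varepsilon_nt^2,$$
with $\varepsilon_n\to0$.

Let $\mathcal J$ contain each index independently with probability $1/2$. As $R_0$ has zero diagonal, $e^\top R_0f=4\,\mathbb E_{\mathcal J}[e_{\mathcal J}^\top R_0f_{\mathcal J^c}]$. Apply Jensen's inequality and condition on $u_{\mathcal J}$:
$$\mathbb E_\mu e^{2e^\top R_0f}\le\mathbb E_\mu e^{64\varepsilon_n\|R_0\|_{op}^2\|e\|^2}\le\prod_j(1+C\varepsilon_n\rho_j).\qquad∎$$

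**Lemma 5.** *In the setting of Step 1, the following hold uniformly in $\lambda\in[1,2]$.*

*(a) $\mathbb E^\circ\log\int\chi_\lambda e^{\alpha\ell}d\pi_{HS}\ge F_*-o(k)$.*

*(b) For fixed $\varepsilon\in(0,1/2)$,*
$$\mathbb E^\circ\log\int\chi_\lambda e^{\alpha\ell+G-\varepsilon n\|h_S\|^2}d\pi_{HS}\le F_*+\mathcal B(G)+C\varepsilon k+o(k)$$
*in each of the following cases. Here $t,t'$ are fixed, while $c_0\ge0$ and $c_1>0$ may depend on $n$.*

- *(i) $G=t\|x\|^2+t'Y^\top x$ with $|t|,|t'|\le\alpha_0/4$, and $\mathcal B(G)=\frac s2\big\{\frac{(\alpha+t')^2}{\alpha-2t}-\alpha-\log(1-\frac{2t}\alpha)\big\}$.*
- *(ii) $G=tz^\top(Y-x)-t^2\|z\|^2/(2\alpha)$ with $|t|\le1$, and $\mathcal B(G)=0$.*
- *(iii) $G=\log(c_0+c_1e^{t\|u\|_R^2})$ with $t\le t_*$, and $\mathcal B(G)=\log[c_0+c_1\{\Lambda(0)/\Lambda(t)\}^k]$.*

*Proof.* In the Gaussian model, $\ell=Y^\top x-\|x\|^2/2+Z^\top\theta-\|\theta\|_R^2/2$. For fixed $\theta$, $dh_S=\det(n\mathcal I_{SS})^{-1/2}dx$.

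*Part (a), signal coordinates.* Fix a small $\varepsilon>0$. On $\{H\le m\}$, the prior density of $\tau$ is $2/\pi-o(1)$. By (9) and monotonicity of $g_\tau$,
$$\prod_{j\in S}g_\tau(\beta_j)\ge\prod_{j\in S}\frac{\kappa\tau}{\beta_{0j}^2}\cdot\exp\Big\{-o(k)-2\sum_{j\in S}\frac{|h_j|}{|\beta_{0j}|}\Big\}.$$
Since $r^2=o(n\min_{j\in S}\beta_{0j}^2)$, Cauchy–Schwarz bounds twice the last sum by $o(k)+\varepsilon(\|x\|^2+\|u\|^2)$.

Put $\theta_*=\min\{(1-\varepsilon)T,r/\varepsilon\}$ and $\bar\tau=k/(\varepsilon\omega)$. Restrict the integral to
$$\|x\|^2\le m/3,\qquad \|u\|_R^2\le m/3,\qquad \|\theta\|_\infty\le\theta_*,\qquad \tau\le\bar\tau.$$
For large $n$, $\chi_\lambda=1$ on this set, and the lower bound factorizes.

For the integral in $x$, use $\log\int e^\varphi dx\ge\int\varphi\,d\nu+\mathrm{Ent}(\nu)$, where $\mathrm{Ent}$ is differential entropy. Let $\nu$ be the law, given $Y$, of $Y\mathbf 1_{\{\|Y\|^2\le m/12\}}+e$. Here $e\sim N(0,\mathrm{Id}/\alpha)$ is conditioned on $\|e\|^2\le m/12$. Since $m/k\to\infty$, the expected logarithm of this integral is at least
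$$\alpha s/2+(s/2)\log(2\pi/\alpha)-C\varepsilon s-o(k).$$

*Part (a), null coordinates.* Define
$$\Xi(\tau)=\int_{\|\theta\|_\infty\le\theta_*}e^{\alpha(Z^\top\theta-\|\theta\|_R^2/2)-\varepsilon\|u\|^2}\pi_{HS}(d\theta\mid\tau),\qquad \Xi=\int_0^{\bar\tau}\tau^s\,\Xi(\tau)\,d\tau.$$
The factor we need is $\Xi'$, the same integral restricted to $\|u\|_R^2\le m/3$.

The integrand in $\Xi(\tau)$ has expectation at most one, and $\int_{|t|\le1/\varepsilon}e^{t^2}g_{\rho_j}(t)\,dt\le1+C_\varepsilon\rho_j$. Chernoff's bound gives $\mathbb E^\circ(\Xi-\Xi')\le\bar\tau^ke^{C_\varepsilon k-cm}$.

For $\tau\le c\tau_1$, the symmetric set $\{\|\theta\|_\infty\le1,\ \|\theta\|^2\le Ck\}$ has prior mass at least $e^{-Ck}$, as in Lemma 2(b). Jensen's inequality on this set gives the deterministic bound $\Xi'\ge e^{-Ck}\tau_1^k$. Thus
$$\mathbb E^\circ\log(\Xi/\Xi')\le\exp(C_\varepsilon k+k\log r-cm)\to0,$$
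and it suffices to bound $\mathbb E^\circ\log\Xi$.

Fix $\tau\le\bar\tau$, so that $\rho_j\le C_\varepsilon e^{-L}$. Let $\nu_j$ be the prior law of $\theta_j$ multiplied by $e^{-\varepsilon u_j^2}\mathbf 1_{\{|\theta_j|\le\theta_*\}}$. Let $N_j$ be the total mass of $e^{\alpha(Z_j\theta_j-\theta_j^2/2)}\nu_j$, and let $\bar\theta_j$ be its mean after normalization. Jensen's inequality under the product of these normalized measures gives
$$\log\Xi(\tau)\ge\sum_j\log N_j-\frac\alpha2\bar\theta^\top(R-\mathrm{Id})\bar\theta\ge\sum_j(\log N_j-C\bar\theta_j^2).\tag{20}$$
By (9),
$$1-\mathbb E^\circ N_j\le2\kappa\rho_j\int_0^\infty\big\{1-e^{-(a_n+\varepsilon)t^2}\mathbf 1_{\{t\le\theta_*/r\}}\big\}\frac{dt}{t^2}.\tag{21}$$
The integral tends to $\Lambda(0)$ as $n\to\infty$ and then $\varepsilon\to0$.

We next replace the summands in (20) by $N_j-1$. The measure $\nu_j$ is symmetric, and its missing mass and second moment are $O(\rho_jT^2)$. Hence $N_j\ge1-C\rho_jT^2\ge1/2$.

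Put $\varphi(v)=\max_{0\le t\le\theta_*}(|v|t-t^2/2)$. From $\cosh t-1\le t^2e^{|t|}$ and $|\sinh t|\le|t|e^{|t|}$,
$$|N_j-1|+|\bar\theta_j|\le\Upsilon_j:=C\rho_jT^2(1+Z_j^2)e^{\varphi(Z_j)}.$$
As $|\bar\theta_j|\le T$, this implies $(N_j-1-\log N_j)+\bar\theta_j^2\le CT\,\Upsilon_j^{1+\varepsilon}$. Completing the square gives
$$(1+\varepsilon)\varphi(v)-v^2/2\le\varepsilon(1+\varepsilon)\theta_*^2/2-(|v|-2T)_+^2/2.$$
Since $(1+\varepsilon)\theta_*^2/2\le(1-\varepsilon)L$, we obtain
$$T\,\mathbb E^\circ\Upsilon_j^{1+\varepsilon}\le C_\varepsilon\rho_jT^Ce^{-\varepsilon^2L}=o(\rho_j).$$

By (20) and (21), for large $n$ and all $\tau\le\bar\tau$, we have $\mathbb E^\circ\log\Xi(\tau)\ge-\omega\tau\Lambda_\varepsilon$, where $\Lambda_\varepsilon\to\Lambda(0)$ as $\varepsilon\to0$. The functional $f\mapsto\log\int e^f$ is convex, so
$$\mathbb E^\circ\log\Xi\ge\log\int_0^{\bar\tau}\tau^se^{-\omega\tau\Lambda_\varepsilon}d\tau\ge\log\frac{(1-C\varepsilon)\,s!}{(\omega\Lambda_\varepsilon)^k}.$$
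The last step is Markov's inequality for a gamma variable. Collect the factors and let $\varepsilon\to0$ to obtain (a).

*Part (b), signal coordinates.* Bound $\chi_\lambda$ by $\mathbf 1_{\{\omega\tau\le4m\}}$ and the density of $\tau$ by $2/\pi$. For fixed $\theta$, the function $e^{\alpha\ell+G}$ is the exponential of a quadratic in $h_S$ whose Hessian has eigenvalues in $[-Cn,-cn]$. The supremum of such a function over one coordinate is at most $C\sqrt n$ times its integral over that coordinate. Integrating out a coordinate preserves this class of functions.

Consider the measure $e^{-\varepsilon nh_j^2}g_\tau(\beta_{0j}+h_j)\,dh_j$. On $|h_j|\le\varepsilon|\beta_{0j}|$, its density is at most $(1-\varepsilon)^{-2}\kappa\tau/\beta_{0j}^2$. For large $n$, its remaining mass is at most
$$e^{-\varepsilon^3n\beta_{0j}^2}\le e^{-2L}/(n\beta_{0j}^2).$$
We may therefore replace these measures, one at a time, by
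$$(1-\varepsilon)^{-2}\kappa(\tau+\tau_-)\beta_{0j}^{-2}\,dh_j,\qquad \tau_-=Ce^{-2L}/\sqrt n.$$
Note that $\omega\tau_-=o(k)$.

The resulting Gaussian integral in $x$ does not depend on $(\theta,\tau)$. Its expected logarithm is $\alpha s/2+(s/2)\log(2\pi/\alpha)$, plus $\mathcal B(G)$ in cases (i) and (ii).

*Part (b), null coordinates.* Put $\zeta_j=(|Z_j|-T)_+$, so that $\mathbb E^\circ\|\zeta\|^2\le Cpe^{-L}/T^2=o(k)$. Fix $t\le t_*$ and a small $\eta'>0$. We claim that, for large $n$ and all $\tau\le4m/\omega$,
$$\mathbb E^\circ\Big[e^{-\|\zeta\|^2/2}\int e^{\alpha(Z^\top\theta-\|\theta\|_R^2/2)+t\|u\|_R^2}\,\pi_{HS}(d\theta\mid\tau)\Big]\le e^{-\omega\tau\{\Lambda(t)-\eta'\}}.\tag{22}$$

If $b=0$, discard $e^{-\|\zeta\|^2/2}$. Averaging over $Z$ leaves the integrand $e^{-(a_n-t)\|u\|_R^2}$. Apply Lemma 4 with $D=0$ and $a'$ slightly below $a-t$.

If $b>0$, then $r\to\infty$ and $\alpha\to1$. Fix $v>1/b$, $a'<a-t$ and a large $D$, and put $q=Du^>/r$. For large $n$ we have $T/r\le v$, and so
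$$Z^\top q\le Dv\|u^>\|_1+\tfrac12\|\zeta\|^2+\tfrac12\|q\|^2.$$
Use this to bound $e^{-\|\zeta\|^2/2}$ inside the integral, and average over $Z$. The exponent becomes
$$-(a_n-t)\|u\|_R^2-\alpha D(u^>)^\top Ru+Dv\|u^>\|_1+O(D^2\|u\|^2/r^2).$$
For large $n$ this is at most the exponent in Lemma 4. The integral in that lemma tends to $\Lambda(t)$ as $D\to\infty$ and then $a'\uparrow a-t$, $v\downarrow1/b$. This proves (22).

Finally, for $\Lambda_1>0$,
$$\int_0^\infty(\tau+\tau_-)^se^{-\omega\tau\Lambda_1}d\tau\le e^{\omega\tau_-\Lambda_1}\frac{s!}{(\omega\Lambda_1)^k}.$$
If $\Theta$ denotes the remaining integral over $(\theta,\tau)$, Jensen's inequality gives
$$\mathbb E^\circ\log\Theta\le\tfrac12\mathbb E^\circ\|\zeta\|^2+\log\mathbb E^\circ[e^{-\|\zeta\|^2/2}\Theta].$$
Apply (22) with $t=0$ in cases (i) and (ii), and to each summand of $e^G$ in case (iii). Letting $\eta'\to0$ proves (b). ∎

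## References

- Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 48, 1475–1497.
- Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 46, 3603–3642.
- Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics*, 47, 39–66.
- Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Annales de l'IHP, Probabilités et Statistiques*, 42, 215–222.
- Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika*, 97, 465–480.
- Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Annals of Statistics*, 43, 1986–2018.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.
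- Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2061–2076.
- Chib, S. (1992). Bayes inference in the Tobit censored regression model. *Journal of Econometrics*, 51, 79–99.
- Han, D. (2026). Higher-order risk comparisons of oracle-calibrated global–local priors. arXiv:2610.24352.
- Jacobson, T. and Zou, H. (2024). High-dimensional censored regression via the penalized Tobit likelihood. *Journal of Business & Economic Statistics*, 42, 286–297.
- Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
- Mai, T. T. (2025). High-dimensional Bayesian Tobit regression for censored response with Horseshoe prior. arXiv:2505.08288.
- Ndaoud, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. *Algorithmic Learning Theory*. arXiv:1810.05478.
- Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Science China Mathematics*, 66, 409–442.
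- Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1135–1151.
- Talagrand, M. (2011). *Mean Field Models for Spin Glasses*. Springer.
- Tobin, J. (1958). Estimation of relationships for limited dependent variables. *Econometrica*, 26, 24–36.
- van der Pas, S., Szabó, B. and van der Vaart, A. (2017). Adaptive posterior contraction rates for the horseshoe. *Electronic Journal of Statistics*, 11, 3196–3225.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.
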